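# A Stein effect for synthetic data in nonlinear censored regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares on synthetic responses is considered for a nonlinear regression with a positive, independently censored response. The censoring law is estimated by Kaplan-Meier. We ask when a transformation of the responses can be replaced by another one that lowers the asymptotic mean squared error, whatever the error law and the scale of the regression function. The model is assumed to contain a free scale factor, and the censoring density to be positive on $(0,\infty)$ and of order $t^{\nu-1}$ at the origin.

For a connected design, the estimators of Koul, Susarla and Van Ryzin, of Leurgans, and of Fan and Gijbels are all admissible for any single coefficient. For two or more coefficients, under a nondegeneracy condition on the gradient, the Fan-Gijbels estimator with index $\alpha$ is admissible if and only if $\alpha\ge 1/\{(1+\nu)(1+\kappa)\}$, where $\kappa^2$ is the ratio of the largest to the smallest leverage. In particular, the first two estimators are then inadmissible. All the improvements of Leurgans' estimator are described, and an admissible one is given in closed form.

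**Key words:** admissibility, Kaplan-Meier estimator, leverage, nonlinear regression, optimal design, right censoring, synthetic data.

**MSC 2020:** 62N02, 62J02, 62C15

## 1 Introduction

Let a positive duration $Y$ and a vector of covariates $X$ satisfy
$$E[Y\mid X]=f(\theta_0,X),\qquad \theta_0\in\Theta\subset\mathbb R^k,$$
with $f$ known. The data are $n$ independent copies of $(X,T,\delta)$, where
$$T=Y\wedge C,\qquad \delta=\mathbf 1_{\{Y\le C\}},$$
and the censoring time $C$, with distribution function $G$, is independent of $(X,Y)$. A synthetic response is a function of $(X,T,\delta)$ and $G$ whose conditional mean given $(X,Y)$ is $Y$. One replaces $G$ by its Kaplan-Meier estimator and fits the model to these responses by least squares.

The two classical transformations are those of Koul, Susarla and Van Ryzin (1981), hereafter KSV, and of Leurgans (1987). They are the members $\alpha=-1$ and $\alpha=0$ of a family introduced by Fan and Gijbels (1994), itself contained in the class of Zheng (1987). Limit laws were obtained by Zhou (1992) and Lai, Ying and Zheng (1995) in the linear case. Delecroix, Lopez and Patilea (2006) treated the Fan-Gijbels estimators $\hat\theta_\alpha$ in nonlinear models. In their simulations Leurgans' estimator does very well and KSV very badly.

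Two kinds of comparison are available. The first fixes the law of the data. The best transformation is then known, and it involves $E[Y\mid Y>t,X]$ (Robins and Rotnitzky, 1992; Rubin and van der Laan, 2007). Using it means estimating the conditional law of $Y$, which synthetic data are designed to avoid. The second kind compares a few given Kaplan-Meier based methods. Blanche, Holt and Scheike (2023) compare two of them, and Overgaard (2024) three. They find no overall winner. To our knowledge, it has not been asked whether a synthetic data estimator can be beaten, under every error law at once, by some other fixed transformation.

This paper answers that question. For a connected design and a single coefficient, none of the estimators $\hat\theta_\alpha$ can be improved, not even KSV. For several coefficients, under a nondegeneracy condition, improvements exist, but they must depend on the covariates in one particular way, through the inverse square root of the leverage. This leads to the exact set of admissible $\alpha$, which contains neither KSV nor Leurgans. As in Stein (1956), estimators that are admissible coordinate by coordinate are jointly inadmissible. Here this starts in dimension two, and the coordinatewise admissibility of KSV is due to the estimation of $G$.

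Section 2 presents the estimators and section 3 their asymptotic risk. Section 4 determines the form of an improvement, and section 5 contains the admissibility results. Examples and concluding remarks follow in sections 6 and 7. All proofs are in the appendix.

## 2 Model and estimators

**Assumption 1** *$G(0)=0$, and $G$ has a density $g$ that is continuous and positive on $(0,\infty)$. Moreover, $g(t)\sim ct^{\nu-1}$ as $t\downarrow0$, for some $c,\nu>0$.*

**Assumption 2** *The law $\mu$ of $X$ has compact support $\mathcal X\subset\mathbb R^d$. The set $\Theta$ is open, and $f$, $\nabla_\theta f$, $\nabla^2_\theta f$ are continuous on $\Theta\times\mathcal X$. Distinct values of $\theta$ give distinct functions on $\mathcal X$. Finally, $f(\theta_0,\cdot)>0$ and $\Omega=E[\nabla_\theta f(\theta_0,X)\nabla_\theta f(\theta_0,X)^\top]$ is invertible.*

Assumption 1 covers exponential censoring ($\nu=1$), and Weibull, gamma and log-logistic censoring with shape $\nu$. Write
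$$\Gamma=1/(1-G),\qquad \gamma=\Gamma'=g\,\Gamma^2 .$$
Let $\mathcal H$ be the set of measurable functions $h(t,x)$ with $\int_0^yE[h(t,X)^2]\,d\Gamma(t)<\infty$ for all $y$. For $h\in\mathcal H$, define
$$Y_h^*=\{\delta T+(1-\delta)h(T,X)\}\,\Gamma(T)-\int_0^Th(t,X)\,d\Gamma(t).\tag{2.1}$$

This is the general form of a synthetic response, as is known from the works cited above. Indeed, omitting $x$, the variable $\delta\varphi_1(T)+(1-\delta)\varphi_2(T)$ is unbiased for $Y$ exactly when $\varphi_1(y)/\Gamma(y)+\int_0^y\varphi_2\,dG=y$. It then equals (2.1) with $h(t)=\varphi_2(t)/\Gamma(t)+\int_0^t\varphi_2\,dG$. The KSV, Leurgans and Fan-Gijbels transformations correspond to
$$h=0,\qquad h=t,\qquad h_\alpha=(1+\alpha)t .$$
They belong to the set $\mathcal H_0$ of those $h$ for which $h(t,x)/t$ is bounded on $(0,y]\times\mathcal X$ for each $y$.

Let $R(t)=\#\{i:T_i\ge t\}$. Let $\hat\Gamma(t)$ be the product of $R(T_j)/\{R(T_j)-1\}$ over the censored $T_j\le t$ with $R(T_j)\ge2$. Below the largest observation $T_{(n)}$, this is $1/(1-\hat G)$, with $\hat G$ the Kaplan-Meier estimator. Define
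$$\hat Y^*_{i,h}=\{\delta_iT_i+(1-\delta_i)h(T_i,X_i)\}\,\hat\Gamma(T_i-)-\int_{[0,T_i)}h(t,X_i)\,d\hat\Gamma(t),$$
$$\hat\theta_h=\arg\min_\theta\sum_{i=1}^n\big(\hat Y^*_{i,h}-f(\theta,X_i)\big)^2 .$$
The minimum is taken over a compact subset of $\Theta$ having the true value in its interior. For $h=h_\alpha$, this is the estimator $\hat\theta_\alpha$ of Delecroix, Lopez and Patilea (2006).

## 3 Asymptotic risk

Let $\mathcal P(\theta)$ be the set of laws of $(X,Y)$ such that $X\sim\mu$, $Y>0$ has a continuous distribution function $F$, $E[Y\mid X]=f(\theta,X)$, and
$$E[Y^2\Gamma(Y)]<\infty.\tag{3.1}$$
Condition (3.1) says that the KSV response has a finite variance. We write $\bar F=1-F$ and $E[Z;B]=E[Z\mathbf 1_B]$.

The loss is $|A(\hat\theta-\theta_0)|^2$ for a given nonzero matrix $A$. The identity gives the mean squared error, $A=\Omega^{1/2}$ the prediction error, and a single row the error on one coefficient or contrast. Put
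$$s(x)=A\,\Omega^{-1}\nabla_\theta f(\theta_0,x).$$
We call $|s(x)|^2$ the leverage of $x$. It is the usual leverage when $A=\Omega^{1/2}$.

**Lemma 1** *Let Assumptions 1 and 2 hold, let $P\in\mathcal P(\theta_0)$, and suppose that*
$$\int_0^\infty E[h(t,X)^2;Y>t]\,d\Gamma(t)<\infty.\tag{3.2}$$
*Then $\sqrt n\,A(\hat\theta_h-\theta_0)$ is asymptotically centered normal. The trace of its limit covariance is $E[|s(X)|^2(Y-f(\theta_0,X))^2]+V_P(h)$, where*
$$V_P(h)=\int_0^\infty E\Big[\big|Z_t-E(Z_t\mid Y>t)\big|^2;Y>t\Big]\,d\Gamma(t),\qquad Z_t=s(X)\{Y-h(t,X)\}.\tag{3.3}$$

Variance formulas of this type are known; see Bang and Tsiatis (2000), or Overgaard (2024, Corollary 1) for a bounded horizon. We include a proof because we need general $h$ under (3.1) and (3.2) alone.

The centering in (3.3) comes from the estimation of $G$. With $G$ known it is absent, and Leurgans beats KSV for every loss, since $(Y-t)^2\le Y^2$ on $\{Y>t\}$.

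Unlike the transformation of Buckley and James (1979), those of section 2 do not involve the fitted regression function. We keep this feature by asking that a comparison hold for all values of a scale factor.

**Assumption 3** *For each $\beta>0$ there are $\theta_\beta\in\Theta$ and an invertible matrix $B_\beta$ such that $f(\theta_\beta,\cdot)=\beta f(\theta_0,\cdot)$ and $\nabla_\theta f(\theta_\beta,\cdot)=B_\beta\nabla_\theta f(\theta_0,\cdot)$.*

This holds for linear models, for log-linear models with an intercept, and for any model with a free multiplicative parameter. At $\theta_\beta$ we use the loss $|AB_\beta^\top(\hat\theta-\theta_\beta)|^2$, so that $s$ does not depend on $\beta$. In linear and log-linear models $B_\beta$ is a multiple of the identity, and this is the original loss up to a factor. In any model, the prediction error remains the prediction error.

Let $\mathcal P=\bigcup_\beta\mathcal P(\theta_\beta)$, and define $V_P(h)\in[0,\infty]$ by (3.3) for every $h\in\mathcal H$. We say that $\tilde h$ is *at least as good as* $h$ if $V_P(\tilde h)\le V_P(h)$ for all $P\in\mathcal P$. It *dominates* $h$ if, in addition, one of these inequalities is strict. We call $h$, or $\hat\theta_h$, *admissible* if no $\tilde h\in\mathcal H$ dominates it. A competitor may thus depend on $G$, $\mu$ and $s$, but not on $\beta$ or on the error law.

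Assumptions 1 to 3 are in force from now on. Assumption 3 is used only to rule out improvements. The improvements that we construct are valid on $\mathcal P(\theta_0)$ without it.

## 4 The form of an improvement

The main tool is a pair of necessary conditions, each involving only two design points.

**Lemma 2** *Let $\tilde h\in\mathcal H$ be at least as good as $h\in\mathcal H_0$, and put $a(t,x)=s(x)\{\tilde h(t,x)-h(t,x)\}$. There is a set $\mathcal X_0\subset\mathcal X$ with $\mu(\mathcal X_0)=1$ such that, for all $x,x'\in\mathcal X_0$, the function $\Delta(t)=a(t,x)-a(t,x')$ is locally in $L^2(d\Gamma)$ and satisfies*
$$s(x)\cdot\Delta(t)\ge0\quad\text{for almost every }t,\tag{4.1}$$
$$\int_0^y\Big[2\big\{s(x)(y-h(t,x))-s(x')(t-h(t,x'))\big\}\cdot\Delta(t)-|\Delta(t)|^2\Big]d\Gamma(t)\ge0\quad\text{for all }y>0.\tag{4.2}$$

Consider the following conditions on the design.

- **D1.** Any two points of $\mathcal X$ are joined by a Lipschitz path in $\mathcal X$, and $s$ is Lipschitz.
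- **D2.** $s$ has no zero on $\mathcal X$, and its direction $\sigma=s/|s|$ is not constant.
- **D2′.** $s$ has no zero on $\mathcal X$, and $\sigma$ is constant on no nonempty relatively open subset of $\mathcal X$.

These conditions are typical of continuous covariates. Suppose that $\mathcal X$ is convex with nonempty interior, $A$ has rank at least two, and $s$ is analytic and has no zero. Then all three hold. Indeed, if $\sigma$ were constant on an open set, $s$ would take its values in a line, whereas $E[ss^\top]=A\Omega^{-1}A^\top$ has rank at least two. Under D2, put
$$\rho=\min_{\mathcal X}|s|,\qquad \kappa=\rho^{-1}\max_{\mathcal X}|s| .$$

**Theorem 3** *Assume D1, and let $\tilde h\in\mathcal H$ be at least as good as $h\in\mathcal H_0$.*

*i) If $A$ has a single row, then $V_P(\tilde h)=V_P(h)$ for all $P\in\mathcal P$. Hence every $h\in\mathcal H_0$ is admissible.*

*ii) If D2 holds, there is a function $u\ge0$ such that, $d\Gamma\otimes\mu$ almost everywhere,*
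$$\tilde h(t,x)=h(t,x)+\frac{\rho\,u(t)}{|s(x)|}.\tag{4.3}$$

By part i), the whole covariance matrix cannot be uniformly reduced. By part ii), a uniform reduction of its trace must use the covariates, unless the leverage is constant. This settles the comparison of the two classical estimators.

**Corollary 4** *i) For any design, Leurgans' transformation is at least as good as KSV if and only if $s(x)\cdot s(x')\le|s(x)|^2$ for all $x,x'\in\mathcal X$.*

*ii) Assume D1 and D2. If $\kappa=1$, Leurgans' transformation dominates KSV. If $\kappa>1$, no covariate-free $h\in\mathcal H_0$ is dominated by a covariate-free $\tilde h$. In particular, no $\hat\theta_\alpha$ then dominates another.*

The equivalence theorem for linear criteria (Fedorov, 1972) states that $\mu$ minimizes $\operatorname{tr}(A\Omega^{-1}A^\top)$ among the nonsingular designs on $\mathcal X$ if and only if $\max|s|^2=E|s(X)|^2$. Since $\mathcal X$ is the support of $\mu$, this means $\kappa=1$. Under D1 and D2, therefore, Leurgans dominates KSV exactly when the design is optimal on its own support for the uncensored homoscedastic problem.

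## 5 Admissibility

It remains to decide which functions $u$ in (4.3) give an improvement. For the transformations of interest, the design enters the answer only through $\kappa$. Let $\bar\sigma_t=E[\sigma(X)\mid Y>t]$.

**Theorem 5** *Assume D2. Let $h(t,x)=(1+\alpha)t+\rho u_0(t)/|s(x)|$ belong to $\mathcal H_0$, with $\alpha\ge0$ and $u_0\ge0$, and put*
$$b(t)=(1+\kappa)\alpha t+2u_0(t).$$
*Let $\tilde h\in\mathcal H$ be given by (4.3) with $u\ge0$, and consider the condition*
$$\int_0^yu(t)\{y-t-b(t)-u(t)\}\,d\Gamma(t)\ge0\quad\text{for all }y>0.\tag{5.1}$$

*i) If (5.1) holds, then for every $P\in\mathcal P$,*
$$V_P(\tilde h)+\rho^2\int_0^\infty u(t)^2(1-|\bar\sigma_t|)^2\bar F(t)\,d\Gamma(t)\le V_P(h).\tag{5.2}$$
*Moreover, $\tilde h$ satisfies (3.2) whenever $h$ does.*

*ii) Under D2′, if $\tilde h$ is at least as good as $h$, then (5.1) holds.*

Under D1 and D2′, Theorems 3 and 5 list all the transformations that dominate $h_\alpha$ for $\alpha\ge0$. The next result says when there are any. Define
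$$\alpha^*=\frac1{(1+\nu)(1+\kappa)}.$$

**Theorem 6** *i) Under D2, if $\alpha<\alpha^*$, there is an $\tilde h$ that satisfies (3.2) and $V_P(\tilde h)<V_P(h_\alpha)$ for every $P\in\mathcal P$.*

*ii) Under D1 and D2′, $\hat\theta_\alpha$ is admissible if and only if $\alpha\ge\alpha^*$.*

*iii) For any design and any $A$, $\hat\theta_\alpha$ is admissible if $\alpha\ge1/\{2(1+\nu)\}$.*

Parts i) and iii) allow discrete covariates. The constant in iii) cannot be lowered, since it equals $\alpha^*$ when $\kappa=1$.

Among the improvements of Leurgans' transformation, one makes (5.1) an equality for every $y$. Let
$$J(t)=\int_0^t\frac{\sqrt{g(v)}}{1-G(v)}\,dv,\qquad u^\circ=\frac{J}{2\sqrt\gamma},\qquad h^\circ(t,x)=t+\frac{\rho\,u^\circ(t)}{|s(x)|}.$$
With $Y_L^*$ denoting Leurgans' response, the corresponding synthetic response is
$$Y^*_{h^\circ}=Y_L^*+\frac{\rho}{|s(X)|}\left\{\frac{(1-\delta)J(T)}{2\sqrt{g(T)}}-\frac{J(T)^2}{4}\right\}.$$

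**Corollary 7** *Under D2, $h^\circ$ satisfies (3.2) and has a strictly smaller risk than Leurgans' transformation for every $P\in\mathcal P$. Under D1 and D2′, it is admissible.*

The function $h^\circ$ depends on $s$ and $g$. These can be estimated without changing the limit law, at least when $\nu=1$ and the correction is stopped at a fixed time $\tau$.

Let $\hat s$ be obtained from $s$ by inserting Leurgans' estimator of $\theta_0$ and the empirical version of $\Omega$, and let $\hat\rho=\min_i|\hat s(X_i)|$. With $\eta=n^{-1/4}$, define for $\eta<t\le\tau$
$$\hat\gamma(t)=\max\Big\{\eta,\frac{\hat\Gamma(t-)-\hat\Gamma(t-\eta)}{\eta}\Big\},\qquad \hat u(t)=\frac{1}{2\sqrt{\hat\gamma(t)}}\int_\eta^t\sqrt{\hat\gamma(v)}\,dv,$$
and set $\hat u=0$ elsewhere.

**Proposition 8** *Assume D2 and $\nu=1$, and let $P\in\mathcal P(\theta_0)$ satisfy $\bar F(\tau)>0$. The estimator based on $t+\hat\rho\,\hat u(t)/|\hat s(x)|$ has the same limit law as the one based on $t+\rho u^\circ(t)\mathbf 1_{\{t\le\tau\}}/|s(x)|$. Its asymptotic risk is strictly smaller than that of Leurgans' estimator.*

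## 6 Examples

Take $f(\theta,x)=\theta_1+\theta_2x$, with $X$ uniform on $[-1,1]$ and exponential censoring. For the prediction error, $|s(x)|^2=1+3x^2$, so $\kappa=2$. Every $\hat\theta_\alpha$ is admissible for the intercept alone and for the slope alone. For the regression line, $\hat\theta_\alpha$ is admissible if and only if $\alpha\ge1/6$. The members with $\alpha<1/6$ are all dominated, but never by another member of the family.

To see the size of the gain, consider a model with an intercept and a design satisfying D2 with $\kappa=1$, such as a balanced factorial design. Let $Y$ be standard exponential and independent of $X$, and let $C$ be exponential with rate $\lambda<1$. Then $u^\circ(t)=(1-e^{-\lambda t/2})/\lambda$. The best transformation for this particular law is $h=t+1$. By (3.3), the excess risk of $t+u(t)$ over it is
$$v\int_0^\infty(1-u(t))^2\lambda e^{-(1-\lambda)t}\,dt,\qquad v=E|s(X)-Es(X)|^2 .$$
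This equals $v\lambda/(1-\lambda)$ for Leurgans' transformation and $v\lambda/(2-\lambda)$ for $h^\circ$. Thus $h^\circ$, which uses no information on the law of $Y$, removes the fraction $1/(2-\lambda)$ of the excess. This is more than one half, and it tends to one as the censored proportion approaches 50%.

Finally, the regression function used in the simulations of Stute (1999) and Delecroix, Lopez and Patilea (2006) has gradient proportional to $(x_1-1.25,\,x_2-1.25)$ on $[0,1]^2$. Condition D2 holds for the mean squared error. With positive responses and censoring as in Assumption 1, the improvements of Theorem 6 i) and Corollary 7 therefore apply. That model has no free scale factor, so our admissibility statements do not cover it.

## 7 Conclusion

Once $G$ is estimated, the comparison of synthetic data estimators becomes a question about the design. Under D1 and D2′, a uniform improvement must be proportional to $1/|s(x)|$, and for the Fan-Gijbels family one exists exactly when $\alpha<\alpha^*$. Leurgans' estimator is always on the inadmissible side, and it has an explicit admissible replacement.

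These are statements about asymptotic risks and fixed transformations. They do not concern finite samples. Nor does admissibility in our sense prevent further gains by procedures that estimate the conditional law of $Y$. For disconnected designs with unequal leverages, Theorem 6 does not decide the values of $\alpha$ between $\alpha^*$ and $1/\{2(1+\nu)\}$. Censoring with bounded support also remains to be studied.

## A Appendix

The letter $K$ denotes finite constants that may change from line to line.

**Proof of Lemma 1.** Let $N_i(t)=\mathbf 1_{\{T_i\le t,\,\delta_i=0\}}$, $d\Lambda=\Gamma\,dG$ and $dM_i=dN_i-\mathbf 1_{\{T_i\ge t\}}d\Lambda$. The $M_i$ are orthogonal martingales for the filtration generated by the $N_i$, with all the $(X_i,Y_i)$ known at time $0$.

Fix a bounded vector function $\varphi$. Put $\zeta_i(t)=Y_i-h(t,X_i)$, $z_i=\varphi(X_i)\zeta_i$ and $\bar z(t)=E[z_1(t)\mid Y_1>t]$. Let $\bar z_n(t)$ be the average of the $z_i(t)$ over $\{i:T_i\ge t\}$. By (3.1) and (3.2), $\int E[\zeta_1^2;Y_1>t]\,d\Gamma<\infty$. The definition of $\hat Y^*_{i,h}$ gives
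$$\hat Y^*_{i,h}-Y_i=\int_{[0,T_i)}\zeta_i\,d\hat\Gamma-\int\zeta_i(t)\hat\Gamma(t-)\,dN_i(t).\tag{A.1}$$
At a censoring time with $R\ge2$, the jump of $\hat\Gamma$ is $\hat\Gamma(t-)/(R-1)$. Hence, with $L_n=\mathbf 1_{\{R\ge2\}}\hat\Gamma(t-)R/(R-1)$,
$$\sum_i\varphi(X_i)(\hat Y^*_{i,h}-Y_i)=-\sum_i\int L_n(z_i-\bar z_n)\,dM_i-\sum_i\int\mathbf 1_{\{R=1\}}\hat\Gamma(t-)z_i\,dN_i.\tag{A.2}$$
In the first sum, $dN_i$ could be replaced by $dM_i$ because $\sum_i\mathbf 1_{\{T_i\ge t\}}(z_i-\bar z_n)=0$.

We use the known bound $H_n:=\sup_{t\le T_{(n)}}\hat\Gamma(t-)/\Gamma(t)=O_P(1)$, valid for continuous $F$ and $G$ (Zhou, 1992). The last sum in (A.2) has norm at most $H_n\max_i(1-\delta_i)\Gamma(T_i)|z_i(T_i)|$. The variables in this maximum are i.i.d. and square integrable, so this term is $o_P(\sqrt n)$.

Now compare the first sum with $\sum_i\int\Gamma(z_i-\bar z)\,dM_i$. Their difference, divided by $\sqrt n$, has a predictable variation with trace $\int D_n\,d\Lambda$, where
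$$D_n(t)=\frac1n\sum_i\mathbf 1_{\{T_i\ge t\}}\big|L_n(z_i-\bar z_n)-\Gamma(z_i-\bar z)\big|^2 .$$
For almost every $t$, $D_n(t)\to0$ in probability. On the event $\{H_n\le K\}$, $D_n(t)$ is bounded by a constant times
$$\frac{\Gamma(t)^2}{n}\sum_i\mathbf 1_{\{T_i\ge t\}}|z_i-\bar z|^2 .$$
These averages are uniformly integrable in $n$, and their common mean is $\Lambda$-integrable in $t$. Thus $E[\int D_n\,d\Lambda;H_n\le K]\to0$. Lenglart's inequality gives
$$\frac1{\sqrt n}\sum_i\varphi(X_i)(\hat Y^*_{i,h}-Y_i)=-\frac1{\sqrt n}\sum_i\int\Gamma(z_i-\bar z)\,dM_i+o_P(1).\tag{A.3}$$

Next, take absolute values inside the integrals in (A.1) and sum over $i$. This bounds $\sum_i|\hat Y^*_{i,h}-Y_i|$ by the terminal value of an increasing process whose compensator is at most
$$2H_n\sum_i\int\mathbf 1_{\{T_i\ge t\}}\Gamma|\zeta_i|\,d\Lambda .$$
By the Cauchy-Schwarz inequality, each of these integrals has mean at most $(\int E[\zeta_1^2;Y_1>t]\,d\Gamma)^{1/2}$. By Lenglart's inequality again,
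$$n^{-1}\sum_i|\hat Y^*_{i,h}|=O_P(1).\tag{A.4}$$

By (A.3) and (A.4), $n^{-1}\sum_i\varphi(X_i)\hat Y^*_{i,h}\to E[\varphi(X)Y]$ in probability, uniformly over any set of functions that is compact for the supremum norm. This applies to $f(\theta,\cdot)$ and $\nabla^2_\theta f(\theta,\cdot)$ with $\theta$ in a compact set. Consistency follows, and a Taylor expansion of the normal equations gives
$$\sqrt n\,A(\hat\theta_h-\theta_0)=\frac1{\sqrt n}\sum_is(X_i)\{\hat Y^*_{i,h}-f(\theta_0,X_i)\}+o_P(1).$$
Apply (A.3) with $\varphi=s$. Each martingale integral is centered given $(X_i,Y_i)$ and has mean squared norm $V_P(h)$. The central limit theorem completes the proof. ■

**Proof of Lemma 2.** For a finite measure $Q$ on $\mathcal X\times(0,\infty)$, let
$$I_Q(h,t)=\min_c\int_{\{y>t\}}\big|s(x)(y-h(t,x))-c\big|^2dQ(x,y),\qquad V_Q(h)=\int I_Q(h,t)\,d\Gamma(t).$$
This extends (3.3) and is homogeneous of degree one in $Q$.

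*Removing the regression constraint.* Let $Q(dx,dy)=\mu(dx)\,q_x(dy)$, where the measures $q_x$ are atomless, have uniformly bounded masses $|q_x|$, and are carried by a common bounded interval. We claim that
$$V_Q(\tilde h)\le V_Q(h).\tag{A.5}$$
By homogeneity, we may assume that $\int y\,q_x(dy)\le f(\theta_0,x)/2$. For small $\beta$, put
$$m_\beta(x)=\beta\,\frac{f(\theta_0,x)-\int y\,q_x(dy)}{1-\beta|q_x|}.$$
Let $P_\beta$ be the law under which $X\sim\mu$ and, given $X=x$, $Y$ has law
$$\beta q_x+(1-\beta|q_x|)\,\mathrm{Unif}(0,2m_\beta(x)).$$
Then $P_\beta\in\mathcal P(\theta_\beta)$ and $2m_\beta\le K\beta$. For $t\ge K\beta$ we have $I_{P_\beta}=\beta I_Q$. For $t<K\beta$ we have $I_{P_\beta}(h,t)=O(\beta)$ uniformly, because $EY^2=O(\beta)$ and $h\in\mathcal H_0$. Therefore
$$\beta\int_{K\beta}^\infty I_Q(\tilde h,t)\,d\Gamma\le V_{P_\beta}(\tilde h)\le V_{P_\beta}(h)\le\beta V_Q(h)+O(\beta)\{\Gamma(K\beta)-1\}.$$
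Divide by $\beta$ and let $\beta\to0$ to obtain (A.5).

*Reduction to two points.* The map $x\mapsto(s(x),h(\cdot,x),\tilde h(\cdot,x))$ is defined $\mu$-almost everywhere, its last two components taking values in the separable metric space $L^2_{\rm loc}([0,\infty),d\Gamma)$. Let $\mathcal X_0$ be the set of points sent into the support of the image of $\mu$. Then $\mu(\mathcal X_0)=1$. For each $x\in\mathcal X_0$, there are sets $E_j$ of positive measure on which the map stays within $1/j$ of its value at $x$. Choose such sets $E'_j$ for $x'\in\mathcal X_0$ as well.

Let $q,q'$ be atomless finite measures on $(0,\infty)$ with bounded support. Apply (A.5) to $\mu(\cdot\mid E_j)\otimes q+\mu(\cdot\mid E'_j)\otimes q'$. The quantity $V_Q(h)^{1/2}$ is a seminorm of the function $s(x)(y-h(t,x))$, bounded by its norm in $L^2(\mathbf 1_{\{t<y\}}d\Gamma\,dQ)$. We may therefore let $j\to\infty$, and (A.5) holds for the measure that puts $q$ at $x$ and $q'$ at $x'$.

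Put $S(t)=q((t,\infty))$, $m(t)=S(t)^{-1}\int_{(t,\infty)}y\,dq$ and $z(t)=s(x)\{m(t)-h(t,x)\}$. Define $S',m',z'$ in the same way from $q'$ and $x'$. Split $I_Q$ into its within-group and between-group parts. The first does not involve $h$, so (A.5) becomes
$$\int\frac{SS'}{S+S'}\,\big\{2(z-z')\cdot\Delta-|\Delta|^2\big\}\,d\Gamma\ge0,\tag{A.6}$$
the integrand being zero where $SS'=0$. By smoothing and dominated convergence, (A.6) also holds when $q$ and $q'$ have atoms.

*Choice of $q$ and $q'$.* Let $0<y_1<y_2<M$. Let $q$ have masses $1$ at $y_1$ and $\varepsilon^2$ at $M$, and let $q'$ have mass $\varepsilon$ at $y_2$. The left side of (A.6) is affine in $M$, so its slope is nonnegative:
$$\int_0^{y_2}\frac{S'}{S+S'}\,s(x)\cdot\Delta\,d\Gamma\ge0 .$$
As $\varepsilon\to0$, the ratio tends to $0$ on $(0,y_1)$ and to $1$ on $(y_1,y_2)$. Hence $\int_{y_1}^{y_2}s(x)\cdot\Delta\,d\Gamma\ge0$, which gives (4.1).

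Next, let $q$ have mass $\varepsilon$ at $y$, and take $S'(t)=(1-t/(2y))_+^N$. Then $m'(t)=t+(2y-t)/(N+1)$. Divide (A.6) by $\varepsilon$, let $\varepsilon\to0$, and then let $N\to\infty$. This gives (4.2). ■

**Proof of Theorem 3.** The set $\mathcal X_0$ is dense in $\mathcal X$. Note also that if $a(\cdot,x)$ is the same for all $x\in\mathcal X_0$, then $h$ and $\tilde h$ have equal risks, because of the centering in (3.3).

i) Here $s$ is real valued. Applying (4.1) to $(x,x')$ and to $(x',x)$ shows that $\Delta=0$ when $s(x)s(x')>0$. Also, $a(\cdot,x)=0$ when $s(x)=0$. So on $\mathcal X_0$, $a(\cdot,x)$ depends only on $\operatorname{sign}s(x)\in\{-1,0,1\}$.

If only one sign occurs on $\mathcal X_0$, we are done. Otherwise, by connectedness, $s(\mathcal X)$ is an interval containing $0$. Each sign that occurs then occurs at points of $\mathcal X_0$ where $|s|$ is arbitrarily small. By (4.2) and the Cauchy-Schwarz inequality,
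$$\Big(\int_0^y\Delta^2d\Gamma\Big)^{1/2}\le K\{|s(x)|+|s(x')|\},$$
with $K$ depending on $y$ but not on $x,x'$. The functions attached to the different signs therefore coincide.

ii) Write $a(t,x)=r(t,x)\sigma(x)$, where $r=|s|(\tilde h-h)$. Fix $0<y_1<y_2$ and let $\bar r(x)=\int_{y_1}^{y_2}r(t,x)\,d\Gamma(t)$. By (4.1),
$$\bar r(x)\ge\bar r(x')\,\sigma(x)\cdot\sigma(x'),\qquad x,x'\in\mathcal X_0.\tag{A.7}$$
Used in both orders, this gives $|\bar r(x)|\le2|\bar r(x')|$ whenever $\sigma(x)\cdot\sigma(x')\ge1/2$. Since $\mathcal X$ is compact and $\sigma$ is continuous, $\bar r$ is bounded on $\mathcal X_0$.

Now $1-\sigma(x)\cdot\sigma(x')=|\sigma(x)-\sigma(x')|^2/2$, and $\sigma$ is Lipschitz. So (A.7) yields
$$|\bar r(x)-\bar r(x')|\le K|x-x'|^2 .$$
The function $\bar r$ extends to $\mathcal X$ with the same bound. It is thus constant along every Lipschitz path, and constant on $\mathcal X$ by D1. Choosing $\sigma(x)\ne\sigma(x')$ in (A.7) shows that the constant is nonnegative. As $y_1$ and $y_2$ are arbitrary, $r(\cdot,x)$ is the same nonnegative function $\rho u$ for all $x\in\mathcal X_0$. ■

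**Proof of Corollary 4.** i) Necessity follows from (4.1) with $a(t,x)=t\,s(x)$, and from the continuity of $s$. For sufficiency, let $\bar s_t=E[s(X)\mid Y>t]$. The integrand of (3.3) for KSV exceeds that for Leurgans by
$$2t\,E[(Y-t)\,s\cdot(s-\bar s_t);Y>t]+t^2E[|s-\bar s_t|^2;Y>t].$$
The stated condition gives $s(x)\cdot(s(x)-\bar s_t)\ge0$ for all $x$.

ii) If $\kappa=1$, that condition holds by the Cauchy-Schwarz inequality. The second term above is positive for small $t$, since $s$ is not constant. If $\kappa>1$, the difference $\tilde h-h$ in (4.3) is free of $x$ only when $u=0$. ■

**Proof of Theorem 5.** i) Let $\omega_t=1-\sigma(X)\cdot\bar\sigma_t\ge0$, and put
$$w(t)=E[\omega_t;Y>t]=E[|\sigma-\bar\sigma_t|^2;Y>t]=\bar F(t)(1-|\bar\sigma_t|^2).$$
Passing from $h$ to $\tilde h$ subtracts $\rho u(t)\sigma(X)$ from $Z_t$. Whatever $h$ is, the integrand of (3.3) therefore decreases by
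$$d(t)=2\rho u(t)\,E\big[|s|\{Y-h(t,X)\}\omega_t;Y>t\big]-\rho^2u(t)^2w(t).\tag{A.8}$$
For the present $h$, this reads
$$d(t)=2\rho u\,E[|s|(Y-t)\omega_t;Y>t]-2\rho u\,\alpha t\,E[|s|\omega_t;Y>t]-\rho^2(2uu_0+u^2)w .$$

We bound the three terms by means of a single function,
$$W(t)=E[|s|;Y>t]-\big|E[s;Y>t]\big|=\min_{|c|\le1}E\big[|s|(1-\sigma\cdot c);Y>t\big].$$
The second expression shows that $W$ is nonincreasing. It is continuous and satisfies $0\le W\le\kappa\rho\bar F$. Thus $W(t)=\pi((t,\infty))$ for a finite positive measure $\pi$.

First, taking $c=\bar\sigma_t$ in the minimum,
$$E[|s|(Y-t)\omega_t;Y>t]=\int_t^\infty E[|s|\omega_t;Y>v]\,dv\ge\int_t^\infty W(v)\,dv.$$
Second, let $e_t$ be a unit vector with $E[s;Y>t]=|E[s;Y>t]|\,e_t$. The minimum is attained at $e_t$, so $W\ge\rho\bar F(1-e_t\cdot\bar\sigma_t)$. Consequently
$$E[|s|\omega_t;Y>t]=W+\big|E[s;Y>t]\big|(1-e_t\cdot\bar\sigma_t)\le(1+\kappa)W.$$
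Third, the same bound gives $W\ge\rho\bar F(1-|\bar\sigma_t|)$, so
$$w=2\bar F(1-|\bar\sigma_t|)-\bar F(1-|\bar\sigma_t|)^2\le2W/\rho-\bar F(1-|\bar\sigma_t|)^2.$$
Together, these give
$$d(t)\ge2\rho u(t)\Big\{\int_t^\infty W(v)\,dv-(b(t)+u(t))W(t)\Big\}+\rho^2u(t)^2\bar F(t)(1-|\bar\sigma_t|)^2.\tag{A.9}$$

By (5.1) and the Cauchy-Schwarz inequality,
$$\int_0^yu(b+u)\,d\Gamma\le\int_0^yu(t)(y-t)\,d\Gamma(t)\le y^2\Gamma(y).$$
With (3.1), this shows that $d$ and all the terms of (A.9) are $\Gamma$-integrable. It also gives $\int u^2\bar F\,d\Gamma<\infty$, which proves the claim about (3.2). By Fubini's theorem, the first term on the right of (A.9) integrates to
$$2\rho\int\Big[\int_0^yu(t)\{y-t-b(t)-u(t)\}\,d\Gamma(t)\Big]\pi(dy)\ge0 .$$
This proves (5.2).

ii) Apply (4.2) with $\Delta=\rho u\{\sigma(x)-\sigma(x')\}$. By continuity, it holds for all $x,x'\in\mathcal X$. If $\sigma(x)\ne\sigma(x')$, division by $2\rho\{1-\sigma(x)\cdot\sigma(x')\}$ gives
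$$\int_0^yu\Big[|s(x)|(y-t)-\{|s(x)|+|s(x')|\}\alpha t-2\rho u_0-\rho u\Big]d\Gamma\ge0 .$$
By D2′, such pairs exist with $|s(x)|$ arbitrarily close to $\rho$ and $|s(x')|=\kappa\rho$. In the limit we obtain (5.1). ■

The next lemma uses the differential inequality method of Hodges and Lehmann (1951) and Karlin (1958).

**Lemma A.1** *Let $b$ be continuous and positive on $(0,\infty)$, with $b(t)\ge t/(1+\nu)$ on some interval $(0,t_0]$. If $u\ge0$ is locally in $L^2(d\Gamma)$ and satisfies (5.1), then $u=0$ almost everywhere.*

**Proof.** Let $\Phi(y)=\int_0^y(y-t)u\,d\Gamma$. Then $\Phi'(y)=\int_0^yu\,d\Gamma$ and $\int_0^ytu\,d\Gamma=y\Phi'-\Phi$. For $y\le t_0$, condition (5.1), the Cauchy-Schwarz inequality and Assumption 1 give
$$\frac{(\nu+2)\Phi(y)-y\Phi'(y)}{1+\nu}\ge\int_0^yu^2d\Gamma\ge\frac{\Phi(y)^2}{y^2\{\Gamma(y)-1\}}\ge\frac{\Phi(y)^2}{Ky^{\nu+2}}.$$
Hence $\psi(y)=y^{-\nu-2}\Phi(y)$ satisfies $\psi'\le-\psi^2/(Ky)$. If $\psi(t_0)>0$, then $\psi>0$ and $(1/\psi)'\ge1/(Ky)$ on $(0,t_0]$. Integration gives $1/\psi(t_0)\ge K^{-1}\log(t_0/y)$ for every $y<t_0$, which is impossible. So $u=0$ almost everywhere on $(0,t_0]$.

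Suppose that $t_1=\sup\{y:\Phi(y)=0\}$ is finite. Since $b(t_1)>0$, for $y$ slightly larger than $t_1$ we have $y-t-b(t)<0$ on $[t_1,y]$. The integral in (5.1) is then negative, a contradiction. ■

**Proof of Theorem 6.** i) As $t\downarrow0$, $\bar\sigma_t\to E\sigma(X)$, and $|E\sigma(X)|<1$ by D2. So $w(t)$ and $1-|\bar\sigma_t|$ are positive for small $t$. By (3.1), $h_\alpha$ satisfies (3.2) and $V_P(h_\alpha)$ is finite.

If $\alpha<0$, take $u(t)=|\alpha|t$ in (4.3). Then (3.2) holds. On $\{Y>t\}$ we have $|s|(Y-h_\alpha)\ge\rho u$. By (A.8), $d(t)\ge\rho^2u(t)^2w(t)$, and the improvement is strict.

If $0\le\alpha<\alpha^*$, put $\ell=(1+\kappa)\alpha<1/(1+\nu)$ and take $u(t)=\varepsilon t^\nu\mathbf 1_{\{t\le1\}}/\gamma(t)$. For $y\le1$,
$$\int_0^yu(t)(y-t-\ell t)\,d\Gamma=\varepsilon\,\frac{1-\ell(1+\nu)}{(\nu+1)(\nu+2)}\,y^{\nu+2},\qquad\int_0^yu^2d\Gamma\le K\varepsilon^2y^{\nu+2}.$$
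For small $\varepsilon$, (5.1) therefore holds for $y\le1$. Its left side increases for $y\ge1$, so it holds for all $y$. Theorem 5 i), with $u_0=0$, gives the result.

ii) In view of i), it suffices to consider $\alpha\ge\alpha^*$. Let $\tilde h$ be at least as good as $h_\alpha$. By Theorem 3 ii), it has the form (4.3). By Theorem 5 ii), $u$ satisfies (5.1) with $b(t)=(1+\kappa)\alpha t\ge t/(1+\nu)$. Lemma A.1 gives $u=0$.

iii) Let $\tilde h$ be at least as good as $h_\alpha$, and take $x,x'\in\mathcal X_0$. Put $v=\{s(x)-s(x')\}\cdot\Delta$. By (4.1) in both orders, $v\ge0$. Adding (4.2) for $(x,x')$ and for $(x',x)$ gives
$$\int_0^y\big[v(t)(y-t-2\alpha t)-|\Delta(t)|^2\big]d\Gamma(t)\ge0\quad\text{for all }y.\tag{A.10}$$
If $s(x)=s(x')$, then $v=0$. Otherwise, let $u=v/|s(x)-s(x')|^2$. Since $u^2\le|\Delta|^2/|s(x)-s(x')|^2$, this function satisfies (5.1) with $b(t)=2\alpha t\ge t/(1+\nu)$. Lemma A.1 again gives $v=0$.

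In both cases, (A.10) forces $\Delta=0$. So $a(\cdot,x)$ is the same for all $x\in\mathcal X_0$, and the two risks coincide. ■

**Proof of Corollary 7.** Since $J'=\sqrt\gamma$, we have $\int_0^tu^\circ d\Gamma=J(t)^2/4=\gamma(t)u^\circ(t)^2$. Integration over $(0,y)$ gives
$$\int_0^y(y-t)u^\circ(t)\,d\Gamma(t)=\int_0^yu^\circ(t)^2d\Gamma(t).$$
This is (5.1) with $b=0$. Theorem 5 i) applies, and the improvement is strict because $u^\circ>0$ and $|\bar\sigma_t|<1$ for small $t$.

By Assumption 1, $u^\circ$ is continuous and $u^\circ(t)\sim t/(1+\nu)$ as $t\downarrow0$. Hence $h^\circ\in\mathcal H_0$. By Theorems 3 ii) and 5 ii), a transformation at least as good as $h^\circ$ has the form (4.3), with $u$ satisfying (5.1) for $b=2u^\circ$. Lemma A.1 gives $u=0$. ■

**Proof of Proposition 8.** Let $u=u^\circ\mathbf 1_{[0,\tau]}$. It satisfies (5.1) with $b=0$, because the left side vanishes for $y\le\tau$ and increases afterwards. The last assertion thus follows from the first one and Theorem 5 i).

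Since $\bar F(\tau)>0$, we have $\sup_{t\le\tau}|\hat\Gamma(t)-\Gamma(t)|=O_P(n^{-1/2})$ (Breslow and Crowley, 1974). For $\nu=1$, $\gamma$ extends to a positive continuous function on $[0,\tau]$. Hence $\sup|\hat u-u|=o_P(1)$. Moreover, $\hat u$ is predictable.

For a function $v$ vanishing after $\tau$, put
$$\xi_i(v)=(1-\delta_i)v(T_i)\hat\Gamma(T_i-)-\int_{[0,T_i)}v\,d\hat\Gamma,$$
so that $|\xi_i(v)|\le2\hat\Gamma(\tau)\sup|v|$. The two sets of synthetic responses add $\hat\rho\,\xi_i(\hat u)/|\hat s(X_i)|$ and $\rho\,\xi_i(u)/|s(X_i)|$, respectively, to those of Leurgans.

The event $\{T_{(n)}>\tau\}$ has probability tending to one. On it, the computation leading to (A.2) gives, for bounded $\varphi$,
$$\sum_i\varphi(X_i)\xi_i(v)=\sum_i\int L_n\,v\,\{\varphi(X_i)-\bar\varphi_n\}\,dM_i,$$
where $\bar\varphi_n(t)$ is the average of the $\varphi(X_i)$ over the risk set. By Lenglart's inequality, this is $O_P(\sqrt n)$ for $v=u$ and $o_P(\sqrt n)$ for $v=\hat u-u$.

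Finally, $\hat\rho\to\rho$ in probability. By Lemma 1 and a Taylor expansion, uniformly on $\mathcal X$,
$$\frac1{|\hat s(x)|}=\frac1{|s(x)|}+\sum_l\varepsilon_{l,n}\,\chi_l(x)+o_P(n^{-1/2}),$$
with finitely many fixed bounded functions $\chi_l$ and with $\varepsilon_{l,n}=O_P(n^{-1/2})$. It follows that, for every bounded $\varphi$,
$$\sum_i\varphi(X_i)\Big\{\frac{\hat\rho\,\xi_i(\hat u)}{|\hat s(X_i)|}-\frac{\rho\,\xi_i(u)}{|s(X_i)|}\Big\}=o_P(\sqrt n).$$
The estimated responses therefore satisfy (A.3), with the same right side, as well as (A.4). The end of the proof of Lemma 1 uses nothing else. ■
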